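# Optimal continuity of selections and approximate generalized f-projections for moving convex sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ map a subset of a Hilbert space to the nonempty closed convex subsets of a Hilbert space, with a concave modulus of continuity $\omega$ for the Hausdorff distance. We prove that $K$ has a selection whose modulus of continuity is at most an absolute multiple of
$$\omega^\sharp(t)=t\Big(\int_t^\infty \omega(s)^2s^{-3}\,ds\Big)^{1/2},$$
whenever this is finite. When both spaces are infinite-dimensional, the bound is optimal for every $\omega$, up to an absolute constant. Thus Hölder mappings of exponent $\alpha<1$ have Hölder selections of the same exponent. For Lipschitz mappings with uniformly bounded values, the optimal modulus near zero is $t\sqrt{\log(1/t)}$. We also construct a Lipschitz mapping from the plane to the compact convex subsets of $\ell_2$ that has no Lipschitz selection. The results are applied to approximate generalized $f$-projections and to Lipschitz differential inclusions.

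**Keywords:** moving convex set; Hausdorff distance; Lipschitz selection; generalized $f$-projection operator; inverse mixed quasi-variational inequality

## 1 Introduction

In a quasi-variational inequality the constraint set moves with the unknown, and much of the theory depends on how regularly a point can follow that motion. Li and Zou [1] studied the inverse mixed quasi-variational inequality in a Hilbert space $H$: find $x$ with $Ax\in K(x)$ and
$$\langle g(x),y-Ax\rangle+\rho f(y)-\rho f(Ax)\ge0,\quad\forall y\in K(x).\tag{1.1}$$
Their existence theorem and error bounds extend work of Aussel *et al.* [2]. They assume that the generalized $f$-projection of Wu and Huang [3] satisfies
$$\|P^{f,\rho}_{K(x)}z-P^{f,\rho}_{K(y)}z\|\le k\|x-y\|.\tag{1.2}$$
This condition is restrictive, and Wachsmuth [4] showed that it fails for simple obstacle-type constraints. A more natural hypothesis uses the Hausdorff distance:
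$$\mathcal H[K(x),K(y)]\le\gamma\|x-y\|.\tag{1.3}$$
However, the metric projection is in general only Hölder continuous with exponent $1/2$ as a function of the set [5, 6]. To obtain (1.2), Theorem 3.1 of [1] assumes $\mathcal H[K(x),K(y)]\le\gamma\|x-y\|^2$ on $H$. Dividing a segment into many equal parts shows that such a $K$ is constant.

This raises the question whether the square root is lost because of the projection or because of $K$. How regular can a selection $p(x)\in K(x)$ be under (1.3), if any rule for choosing it is allowed?

For sets in a finite-dimensional space, the Steiner point gives a Lipschitz selection, with a constant that grows with the dimension [7, Chapter 9]. There is also a deep theory for sets of bounded dimension [8]. In an infinite-dimensional space, no Lipschitz selector exists on the family of all bounded closed convex sets [9, 10]. That theorem does not answer the question, because its parameter ranges over a space of sets, whereas the parameter in (1.3) ranges over a Hilbert space. To our knowledge, $1/2$ was the best general exponent available when both spaces are infinite-dimensional.

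In this paper, we answer the question for every concave modulus of continuity, up to absolute constants (Theorems 3.1 and 4.1). Hölder exponents below one are preserved exactly. Under (1.3), with values of uniformly bounded diameter, only a factor $\sqrt{\log(1/t)}$ is lost, and this loss is unavoidable. We then show that Lipschitz selections can fail even with two real parameters (Theorem 4.2). Finally, we obtain a substitute for [1, Theorem 3.1] that applies to nonconstant $K$. We also represent Lipschitz convex-valued differential inclusions in Hilbert spaces as uniquely solvable control systems.

The upper bound uses the duality with reversible Markov chains that Ball [11] introduced for the extension of Lipschitz maps. We combine it with an iteration that alternates smoothing and projection at decreasing scales. The lower bound starts from the quadratic hypothesis of [1], which has nonconstant examples on the vertices of a cube.

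## 2 Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces, and $\mathcal C(H)$ is the family of nonempty closed convex subsets of $H$. We write $P_E$ for the metric projection onto $E\in\mathcal C(H)$, $d(z,E)$ for the distance, and $B(z,r)$ for a closed ball.

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put
$$\omega^\sharp(t)=t\Big(\int_t^\infty\frac{\omega(s)^2}{s^3}\,ds\Big)^{1/2},\quad t>0.$$

The ratio $\omega(t)/t$ is nonincreasing, and $\omega(t)^2\le2\omega^\sharp(t)^2$. The function $\omega^\sharp$ is either identically infinite, or finite and continuous with limit $0$ at $0$.

**Definition 2.2** Let $M\subset H_1$. A mapping $K:M\to\mathcal C(H_2)$ is *$\omega$-continuous* if
$$\mathcal H[K(x),K(y)]\le\omega(\|x-y\|),\quad\forall x,y\in M.$$
A *selection* of $K$ is a mapping $p$ with $p(x)\in K(x)$ for all $x\in M$. Its modulus of continuity is $\omega_p(t)=\sup\{\|p(x)-p(y)\|:\|x-y\|\le t\}$.

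The first two lemmas are versions of known facts; see [7, Section 9.4] and [12], respectively. We include short proofs.

**Lemma 2.1** *For $E\in\mathcal C(H)$ and $z\in H$, let $T(E,z)=E\cap B(z,2d(z,E))$. Then*
$$\mathcal H[T(E,z),T(E',z')]\le10\big(\mathcal H[E,E']+\|z-z'\|\big).$$

*Proof* Let $\eta=\mathcal H[E,E']+\|z-z'\|$ and $r=d(z',E')$. Take $\xi\in T(E,z)$ and put $\xi'=P_{E'}\xi$. Then $\|\xi-\xi'\|\le\eta$ and $R:=\|\xi'-z'\|\le2r+3\eta$.

If $R\le 2r$, then $\xi'\in T(E',z')$. Otherwise let $\theta=(R-2r)/(R-r)$. The point $(1-\theta)\xi'+\theta P_{E'}z'$ belongs to $T(E',z')$, and its distance from $\xi'$ is at most $\theta(R+r)\le9\eta$. The claim follows by symmetry. □

**Lemma 2.2** *Let $Q\subset H_1$ be a nonempty set whose bounded subsets are finite. Let $K:Q\to\mathcal C(H_2)$ be $\omega$-continuous with bounded values. Then $K$ has a $12\omega$-continuous extension to $H_1$, whose values are bounded and lie in the closed convex hull of $\bigcup_{u\in Q}K(u)$.*

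*Proof* Use the metric $\varrho(x,y)=\omega(\|x-y\|)$, and let $r(x)=\min_{u\in Q}\varrho(x,u)$. For $t\ge r(x)$ and $\theta\in H_2$, put
$$F_x(t,\theta)=\sup\{\langle\theta,\xi\rangle:\xi\in K(u),\ u\in Q,\ \varrho(u,x)\le t\},$$
$$h_x(\theta)=\int_1^2F_x(\tau r(x),\theta)\,d\tau .$$
The function $h_x$ is sublinear and continuous, so it is the support function of a bounded set in $\mathcal C(H_2)$. This set lies in the stated convex hull and equals $K(x)$ when $x\in Q$.

Fix a unit vector $\theta$. Write $\eta=\varrho(x,y)$, $r=r(y)$ and $F=F_y(\cdot,\theta)$. The function $F$ is nondecreasing, and $F(t)-F(r)\le t+r$. The triangle inequality gives
$$h_x(\theta)-h_y(\theta)\le\int_1^2[F(\tau r+3\eta)-F(\tau r)]\,d\tau .$$
If $r\le3\eta$, the integral is at most $3r+3\eta\le12\eta$. If $r>3\eta$, it equals
$$\frac1r\Big(\int_{2r}^{2r+3\eta}F-\int_r^{r+3\eta}F\Big)\le\frac{3\eta}r(3r+3\eta)\le12\eta .$$
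The Hausdorff distance is the supremum of $|h_x-h_y|$ on the unit sphere, so the lemma follows. □

Now let $M\subset H_1$ be finite. For a pair $e=\{x,y\}$ of distinct points and a Hilbert-valued function $h$ on $M$, write $|e|=\|x-y\|$ and $\|\nabla_eh\|=\|h(x)-h(y)\|$. For $m:M\to(0,\infty)$, write $\|h\|_m^2=\sum_xm(x)\|h(x)\|^2$. The next lemma expresses the fact that Hilbert spaces have Markov type 2 [11].

**Lemma 2.3** *Let $F$ be a set of pairs with weights $w_e\ge0$. There is a stochastic matrix $R$ on $M$ such that, for every $p:M\to H_2$, the minimizer of*
$$h\mapsto\sum_{e\in F}w_e\|\nabla_eh\|^2+\|h-p\|_m^2$$
*is $h(x)=\sum_yR(x,y)p(y)$. Moreover,*
$$\sum_{x,y}m(x)R(x,y)\|x-y\|^2\le2\sum_{e\in F}w_e|e|^2.\tag{2.1}$$

*Proof* Let
$$Lh(x)=\frac1{m(x)}\sum_{y:\{x,y\}\in F}w_{\{x,y\}}(h(x)-h(y)).$$
This operator is self-adjoint for $\langle\cdot,\cdot\rangle_m$, and $\langle Lh,h\rangle_m=\sum_Fw_e\|\nabla_eh\|^2$. Hence the minimizer is $Rp$, where $R=(I+L)^{-1}$.

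Clearly $R1=1$. If $p\ge0$ is real-valued and $h=Rp$, then $Lh\le0$ at a minimum point of $h$, so $h\ge0$. Thus $R$ is stochastic.

Let $\iota:M\to H_1$ be the inclusion. Since $m(x)R(x,y)$ is symmetric, the left side of (2.1) equals $2\langle(I-R)\iota,\iota\rangle_m$. Finally, $I-R=L(I+L)^{-1}\le L$. □

## 3 The existence result for selections

**Theorem 3.1** *Let $\omega$ be a modulus with $\omega^\sharp$ finite, let $M\subset H_1$, and let $K:M\to\mathcal C(H_2)$ be $\omega$-continuous. For every $x_0\in M$ and $\xi_0\in K(x_0)$, there is a selection $p$ with $p(x_0)=\xi_0$ and*
$$\|p(x)-p(y)\|\le1000\,\omega^\sharp(\|x-y\|),\quad\forall x,y\in M,\ x\ne y.$$

*Proof* *Step 1. Reduction to a weighted inequality.* By Lemma 2.1, the mapping $x\mapsto T(K(x),\xi_0)$ is $10\omega$-continuous. Its values are bounded, and its value at $x_0$ is $\{\xi_0\}$. It therefore suffices to prove the bound with constant $100$ for mappings with bounded values, without prescribing a value.

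In that case the selections form a convex set, which is compact in the product of the weak topologies. Each inequality $\|\nabla_ep\|\le100\,\omega^\sharp(|e|)$ defines a closed subset. So we may assume that $M$ is finite and has at least two points.

Apply the minimax theorem to
$$\sum_ew_e\big(\|\nabla_ep\|^2-10^4\omega^\sharp(|e|)^2\big),$$
with $w$ in the probability simplex on the pairs. This function is linear in $w$, and convex and weakly lower semicontinuous in $p$. It is thus enough to find, for each $w$, a selection with
$$\sum_ew_e\|\nabla_ep\|^2\le10^4\sum_ew_e\,\omega^\sharp(|e|)^2.\tag{3.1}$$
By continuity, we may assume that all $w_e$ are positive.

*Step 2. Scales and masses.* Let $s_0=\operatorname{diam}M$ and $a_k=2^{-k}\omega(s_0)$. For $k\ge1$, choose $s_k$ with $\omega(s_k)=a_k$. Then $s_k$ decreases to $0$. Put
$$F_j=\{e:s_{j+1}<|e|\le s_j\},\qquad \mathcal E_j(h)=\sum_{e\in F_j}w_e\|\nabla_eh\|^2,\qquad \mathcal E_{\ge k}=\sum_{j\ge k}\mathcal E_j .$$
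Choose $N\ge1$ such that $F_j$ is empty for $j\ge N$. For $e\in F_j$, define
$$\phi_k(e)=\begin{cases}|e|^2/s_k^2,&k\le j,\\ 2^{k-j},&k>j.\end{cases}$$
Since $\sum_{k:s_k\le s}a_k^2\le\frac43\omega(s)^2$, we have
$$\sum_{k\le j}a_k^2\phi_k(e)=2|e|^2\sum_{k\le j}a_k^2\int_{s_k}^\infty\frac{ds}{s^3}\le\frac83\,\omega^\sharp(|e|)^2 .$$
Also,
$$\sum_{k>j}a_k^2\phi_k(e)=4a_{j+1}^2\le4\omega(|e|)^2\le8\omega^\sharp(|e|)^2.$$
Put $n_k(x)=\sum_{e\ni x}w_e\phi_k(e)$ and $\nu_k=\sum_xn_k(x)=2\sum_ew_e\phi_k(e)$. The last two estimates give
$$W:=\sum_{k=1}^Na_k^2\nu_k\le22\sum_ew_e\,\omega^\sharp(|e|)^2.\tag{3.2}$$

We enlarge the masses so that consecutive ones can be compared. Let $m_N=2n_N$ and, for $k=N-1,\dots,1$, let
$$m_k=n_k+\frac{\nu_k}{2\nu_{k+1}}m_{k+1}.$$
Then
$$m_k\ge n_k>0,\qquad\sum_xm_k(x)=2\nu_k,\qquad m_{k+1}\le\frac{2\nu_{k+1}}{\nu_k}m_k .\tag{3.3}$$

*Step 3. The iteration.* Let $g_0$ be a constant function whose value lies in one of the sets $K(x)$. For $k=1,\dots,N$, define
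$$p_{k-1}(x)=P_{K(x)}g_{k-1}(x),\qquad g_k=\operatorname*{argmin}_h\big\{\mathcal E_{\ge k}(h)+\|h-p_{k-1}\|_{m_k}^2\big\}.$$
Since $\mathcal E_{\ge N}=0$, the function $p:=g_N=p_{N-1}$ is a selection. We show that it satisfies (3.1).

Let $1\le k<N$, and write $g_k=R_kp_{k-1}$ as in Lemma 2.3. The distance to $K(x)$ is convex and $p_{k-1}(y)\in K(y)$, so
$$\|g_k(x)-p_k(x)\|=d(g_k(x),K(x))\le\sum_yR_k(x,y)\,\omega(\|x-y\|).$$
Concavity gives $\omega(t)^2\le a_k^2(1+t^2/s_k^2)$. By Jensen's inequality and (2.1),
$$\|g_k-p_k\|_{m_k}^2\le a_k^2\Big(2\nu_k+2\sum_{j\ge k}\sum_{e\in F_j}w_e\frac{|e|^2}{s_k^2}\Big)\le3a_k^2\nu_k .$$
Using (3.3) and $a_{k-1}=2a_k$, we obtain
$$\|g_{k-1}-p_{k-1}\|_{m_k}^2\le24a_k^2\nu_k,\quad1\le k\le N.\tag{3.4}$$
For $k=1$, this follows directly from $\|g_0(x)-p_0(x)\|\le a_0$.

*Step 4. Summation over the scales.* Comparing the minimizer $g_k$ with $g_{k-1}$ and using (3.4) gives
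$$\mathcal E_{\ge k}(g_k)+\|g_k-p_{k-1}\|_{m_k}^2\le\mathcal E_{\ge k-1}(g_{k-1})-\mathcal E_{k-1}(g_{k-1})+24a_k^2\nu_k .$$
These inequalities telescope. Since $g_0$ is constant,
$$\sum_{j=0}^{N-1}\mathcal E_j(g_j)+\sum_{k=1}^N\|g_k-p_{k-1}\|_{m_k}^2\le24W.\tag{3.5}$$
Let $h_k=g_k-g_{k-1}$. By (3.4) and (3.5), $\sum_k\|h_k\|_{m_k}^2\le96W$.

For $e\in F_j$, write $p=g_j+\sum_{k=j+1}^Nh_k$. The Cauchy–Schwarz inequality gives
$$\|\nabla_ep\|^2\le2\|\nabla_eg_j\|^2+2\sum_{k=j+1}^N2^{k-j}\|\nabla_eh_k\|^2 .$$
Since $m_k\ge n_k$, we also have $\sum_ew_e\phi_k(e)\|\nabla_eh_k\|^2\le2\|h_k\|_{m_k}^2$. Hence
$$\sum_ew_e\|\nabla_ep\|^2\le48W+384W=432W.$$
Together with (3.2), this proves (3.1). □

Taking $\omega(t)=\gamma t^\alpha$ gives the following result.

**Corollary 3.1** *Let $M\subset H_1$ and $0<\alpha<1$. If $K:M\to\mathcal C(H_2)$ satisfies $\mathcal H[K(x),K(y)]\le\gamma\|x-y\|^\alpha$, then through each point of its graph there is a selection with*
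$$\|p(x)-p(y)\|\le\frac{1000\,\gamma}{\sqrt{2(1-\alpha)}}\|x-y\|^\alpha .$$

For the Lipschitz case, put
$$\psi_D(t)=t\sqrt{\log(3+D/t)},\qquad\psi_D(0)=0 .$$
This function is nondecreasing in $t\ge0$ and in $D\ge0$, and $\psi_D(t)\ge t$.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. If $M\subset H_1$ and $K:M\to\mathcal C(H_2)$ has bounded values and satisfies (1.3) with $\gamma>0$, then $K$ has a selection with*
$$\|p(x)-p(y)\|\le C\,\psi_{\operatorname{diam}K(x)}(\gamma\|x-y\|),\quad\forall x,y\in M.$$

*Proof* Rescale $M$ so that $\gamma=1$. Suppose first that all diameters are at most $D>0$. On a maximal $D$-separated subset of $M$, any selection is $2$-Lipschitz. By Kirszbraun's theorem [10], it extends to a $2$-Lipschitz mapping $g:M\to H_2$, and $d(g(x),K(x))\le3D$.

The mapping $K-g$ is $3$-Lipschitz and has values in $B(0,4D)$. It is therefore $8\omega$-continuous for $\omega(t)=\min(t,D)$. For this modulus,
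$$\omega^\sharp(t)^2=\begin{cases}t^2\big(\frac12+\log(D/t)\big),&t\le D,\\ D^2/2,&t\ge D.\end{cases}\tag{3.6}$$
Apply Theorem 3.1 to $K-g$ and add $g$. This gives a selection of $K$ with modulus at most $C_0\psi_D$, where $C_0$ is absolute.

In general, the function $\delta(x)=\operatorname{diam}K(x)$ is $2$-Lipschitz. For $k\in\mathbb Z$, let $p_k$ be the selection just constructed on $\{\delta\le2^{k+2}\}$. Let $\chi_k$ be the piecewise linear hat function with nodes $2^{k-1},2^k,2^{k+1}$, so that $\sum_k\chi_k=1$ on $(0,\infty)$. If $\delta(x)>0$, put
$$p(x)=\sum_k\chi_k(\delta(x))p_k(x).$$
Otherwise let $p(x)$ be the only point of $K(x)$.

Let $t=\|x-y\|$. If $t\ge\delta(x)/4$, then $\|p(x)-p(y)\|\le\delta(x)+t\le5t$.

If $t<\delta(x)/4$, then $\delta(x)/2\le\delta(y)\le3\delta(x)/2$. At most four indices $k$ are active at $x$ or $y$. Each satisfies $\delta(x)/4<2^k<3\delta(x)$, and the corresponding $p_k$ is defined at both points. We have
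$$\begin{aligned}p(x)-p(y)={}&\sum_k\chi_k(\delta(y))\big(p_k(x)-p_k(y)\big)\\&+\sum_k\big(\chi_k(\delta(x))-\chi_k(\delta(y))\big)\big(p_k(x)-p(x)\big).\end{aligned}$$
The first sum has norm at most $C_0\psi_{12\delta(x)}(t)\le2C_0\psi_{\delta(x)}(t)$. Since $\chi_k$ is $2^{1-k}$-Lipschitz, the second has norm at most $64t$. □

**Remark 3.1** In Theorem 3.1, the Hilbert structure of the domain is used only in (2.1). Writing $R$ as a geometric average of the powers of a reversible stochastic matrix shows that (2.1) holds, up to a constant, in every metric space of Markov type 2. Theorem 3.1 therefore holds on such spaces, with a constant depending on the space. By [13], they include $L_r$ for $2\le r<\infty$.

## 4 Lower bounds for selections

We first show that Theorem 3.1 is optimal for every modulus.

**Theorem 4.1** *Let $H_1$ and $H_2$ be infinite-dimensional, and let $\omega$ be a modulus. There is an $\omega$-continuous mapping $K:H_1\to\mathcal C(H_2)$ with bounded values such that every selection $p$ satisfies*
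$$\omega_p(t)\ge\frac{\omega^\sharp(t)}{240},\quad\forall t>0.$$
*If $\omega$ is bounded, all values of $K$ lie in one ball. If $\omega^\sharp$ is infinite, no selection is uniformly continuous.*

*Proof* *Step 1. Sets satisfying a quadratic estimate.* For $\sigma\in\{-1,1\}^n$, let
$$E_n(\sigma)=\Big\{\xi\in\mathbb R^n:\max_i|\xi_i|\le n^{-1/2},\ \sum_i\sigma_i\xi_i\ge\tfrac12\sqrt n\Big\}\subset B(0,1).$$
Suppose that $\sigma$ and $\sigma'$ differ in $k$ places, and let $\xi\in E_n(\sigma)$. Then $\sum_i\sigma_i'\xi_i\ge\frac12\sqrt n-2k/\sqrt n$. With $\theta=\min(1,4k/n)$, the point $(1-\theta)\xi+\theta\sigma'/\sqrt n$ lies in $E_n(\sigma')$. Hence
$$\mathcal H[E_n(\sigma),E_n(\sigma')]\le\min(2,8k/n).\tag{4.1}$$

*Step 2. Several scales on one cube.* Fix $\ell>0$, and put $s_0=\ell$ and $a_j=2^j\omega(\ell)$. Call $j\ge0$ admissible if $\omega$ takes the value $a_j$. For each admissible $j\ge1$, choose $s_j$ with $\omega(s_j)=a_j$. Concavity gives $s_{j+1}\ge2s_j$.

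We have $\omega\le2a_j$ on $[s_j,s_{j+1})$, where $s_{j+1}=\infty$ if $j$ is the last admissible index. Summing over admissible indices gives
$$\omega^\sharp(\ell)^2\le2\ell^2\sum_j\frac{a_j^2}{s_j^2}.\tag{4.2}$$

Fix an admissible $J$. For $j\le J$, let $n_j$ be the power of two in $[s_j^2/\ell^2,2s_j^2/\ell^2)$, and put $N=n_J$. Partition $\{1,\dots,N\}$ into $n_j$ blocks $S^j_1,\dots,S^j_{n_j}$ of equal size. Identify $u\in\{-1,1\}^N$ with the vertex $\ell u/2$ of a cube in $\mathbb R^N$, and call the vertex set $Q$. Define
$$\sigma^j_i(u)=\prod_{b\in S^j_i}u_b,\qquad K_Q(u)=\prod_{j=0}^Ja_jE_{n_j}(\sigma^j(u))\subset\bigoplus_{j=0}^J\mathbb R^{n_j}.$$
Since $\operatorname{diam}Q=\ell\sqrt N\ge s_J$, these sets lie in $B(0,2\omega(\operatorname{diam}Q))$.

Two vertices $u,v$ at distance $r$ differ in $r^2/\ell^2$ coordinates. Their images under $\sigma^j$ differ in at most that many. For $s_j>r$, we have $a_j\le\omega(r)s_j/r$. Thus (4.1) gives
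$$\begin{aligned}\mathcal H[K_Q(u),K_Q(v)]^2&\le4\sum_{s_j\le r}a_j^2+64\sum_{s_j>r}a_j^2\frac{r^4}{s_j^4}\\&\le\frac43(4+64)\,\omega(r)^2 .\end{aligned}$$
So $K_Q$ is $10\omega$-continuous.

Let $p=(p^j_i)$ be a selection of $K_Q$. For a real function $h$ on the cube, write $\widehat h(S)=\mathbb E\,[h(u)\prod_{b\in S}u_b]$, with $u$ uniformly distributed. Averaging the defining inequality of $E_{n_j}$ gives $\sum_i\widehat{p^j_i}(S^j_i)\ge\frac12a_j\sqrt{n_j}$. Therefore
$$\sum_i\widehat{p^j_i}(S^j_i)^2\ge\frac{a_j^2}4.$$
Let $u^{(b)}$ be $u$ with its $b$th sign changed. Parseval's identity gives
$$\frac1N\sum_{b=1}^N\mathbb E\,|h(u)-h(u^{(b)})|^2=\frac4N\sum_S|S|\,\widehat h(S)^2 .$$
Apply this to every coordinate of $p$ and add. Since $|S^j_i|=N/n_j$, we obtain
$$\omega_p(\ell)^2\ge\sum_{j=0}^J\frac{a_j^2}{n_j}\ge\frac{\ell^2}2\sum_{j=0}^J\frac{a_j^2}{s_j^2}.\tag{4.3}$$

*Step 3. One mapping on the whole space.* Carry out Step 2 for every rational $\ell>0$ and every admissible $J$. Place the resulting vertex sets $Q_1,Q_2,\dots$ isometrically in $H_1$ so that
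$$d(0,Q_i)\ge i,\qquad d(Q_i,Q_{i'})\ge\operatorname{diam}Q_i+\operatorname{diam}Q_{i'}\quad(i\ne i').$$
Embed each target space linearly and isometrically in $H_2$.

If $x$ and $y$ lie in different $Q_i$, their values are at Hausdorff distance at most $4\omega(\|x-y\|)$. We thus have a $10\omega$-continuous mapping on $\bigcup_iQ_i$. Extend it by Lemma 2.2 and divide it by $120$ to obtain $K$. If $\omega$ is bounded, the values of $K$ lie in one ball.

Taking the supremum over $J$ in (4.3) and using (4.2) proves the claimed inequality for rational $t$. It follows for every $t>0$ by approximation from below. □

**Remark 4.1** For $\omega(t)=\min(t,1)$, Theorem 4.1 and (3.6) show that the square root of the logarithm in Theorem 3.2 is necessary. For $\omega(t)=t^\alpha$, the theorem shows that the constant in Corollary 3.1 has the correct order as $\alpha\to1$.

The cubes above have unbounded dimension. A different construction shows that two parameters already prevent Lipschitz selection. It uses the classical kinematic model of a car pulling a chain of trailers.

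**Theorem 4.2** *There is a Lipschitz mapping $K:\mathbb R^2\to\mathcal C(\ell_2)$ with compact values such that no selection is Lipschitz on any nonempty open set.*

*Proof* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We realize $\ell_2$ as the Hilbert sum of countably many copies of $L_2(\mathbb T;\mathbb C)$, with the real inner product. Write
$$\mathbf t(\theta)=(\cos\theta,\sin\theta),\qquad\mathbf n(\theta)=(-\sin\theta,\cos\theta).$$
For $j\ge1$, let $L_j=1/j!$ and $\lambda_j=j/L_j$. For $x\in\mathbb R^2$ and $\varphi\in\mathbb T^{\mathbb N}$, define the joints of the chain by
$$x_j=x-\sum_{k>j}L_k\mathbf t(\varphi_k),\quad j\ge0 .$$
For $j\ge1$, we have $|x_j-x|\le\sum_{k>j}1/k!\le1/\lambda_j$.

Fix a smooth function $\tau\ge0$ supported in $(-1,1)$, with integral $1$. Define elements of $L_2(\mathbb T;\mathbb C)$ by
$$V_j(x)(\theta)=\exp\big(i\lambda_j\langle\mathbf n(\theta),x\rangle\big),$$
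$$Y_j(x,\varphi)(\theta)=\frac{\sqrt j}{\lambda_j}\,\tau\big(j(\theta-\varphi_j)\big)\,V_j(x_j)(\theta),$$
where $\theta-\varphi_j$ is represented in $(-\pi,\pi]$. Since $\|Y_j\|=\|\tau\|_2/\lambda_j$, the mapping $Y=(Y_j)_{j\ge1}$ is continuous with values in $\ell_2$. Let $K(x)$ be the closed convex hull of $Y(x,\mathbb T^{\mathbb N})$. This set is compact.

*Step 1. $K$ is Lipschitz.* Start from any $(x,\varphi)$, and move $x$ to $x'$ along the segment at unit speed. Fix $n$, and keep $\varphi_j$ constant for $j>n$. For $j=n,n-1,\dots,1$, solve successively
$$L_j\dot\varphi_j=b_j:=\langle\dot x_j,\mathbf n(\varphi_j)\rangle .$$
This is possible because $x_j$ depends only on $x$ and on the angles with indices greater than $j$. Then $\dot x_{j-1}=\dot x_j-b_j\mathbf n(\varphi_j)$, so $|\dot x_{j-1}|^2=|\dot x_j|^2-b_j^2$. As $|\dot x_n|=1$, it follows that
$$|\dot x_j|\le1,\qquad\sum_{j=1}^nb_j^2\le1.\tag{4.4}$$

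On the support of $Y_j$, we have $|\theta-\varphi_j|\le1/j$, and hence $|\langle\mathbf n(\theta),\dot x_j\rangle|\le|b_j|+1/j$. Also $j|\dot\varphi_j|=\lambda_j|b_j|$. Differentiation gives
$$\|\dot Y_j\|\le\|\tau'\|_2|b_j|+\|\tau\|_2\big(|b_j|+1/j\big),\quad j\le n.$$
By (4.4), the first $n$ components of $Y$ together move at a speed bounded by a constant $\gamma$ that depends only on $\tau$. The norm of the remaining components tends to zero uniformly as $n\to\infty$. Hence
$$d(Y(x,\varphi),K(x'))\le\gamma|x-x'|.$$
Convexity and symmetry give (1.3).

*Step 2. No selection is Lipschitz.* Since $\lambda_j|x_j-x|\le1$ and $\cos1>1/2$, we have
$$\langle Y_j(x,\varphi),V_j(x)\rangle\ge\frac1{2\sqrt j\,\lambda_j}.$$
This inequality passes to the $j$th component of every point of $K(x)$.

Suppose that a selection $p$ is Lipschitz on a nonempty open set. Take a smooth function $\chi\ge0$ with integral $1$ and compact support in that set. Then $q=\chi p$ is Lipschitz with compact support, so $\int\|\nabla q\|^2dx<\infty$.

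We have $-\Delta V_j=\lambda_j^2V_j$ and $\|\nabla V_j\|=\sqrt{2\pi}\,\lambda_j$. Integration by parts gives
$$\frac1{2\sqrt j\,\lambda_j}\le\int\langle q_j,V_j\rangle\,dx=\frac1{\lambda_j^2}\int\langle\nabla q_j,\nabla V_j\rangle\,dx\le\frac{\sqrt{2\pi}}{\lambda_j}\int\|\nabla q_j\|\,dx .$$
By the Cauchy–Schwarz inequality on the support of $\chi$, we get $\int\|\nabla q_j\|^2dx\ge c/j$, with $c>0$ independent of $j$. Summing over $j$ gives a contradiction. □

**Corollary 4.1** *Every Lipschitz mapping $K:H_1\to\mathcal C(H_2)$ with bounded values has a Lipschitz selection if and only if $\dim H_1\le1$ or $\dim H_2<\infty$.*

*Proof* Sufficiency is classical. On the line, Moreau's sweeping process [14], run in both directions from one point, gives a Lipschitz selection. If $\dim H_2<\infty$, the Steiner point gives one [7, Section 9.4]. In all other cases, compose the mapping of Theorem 4.2 with an orthogonal projection onto a plane in $H_1$, and embed $\ell_2$ in $H_2$. □

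**Remark 4.2** We do not determine the exact optimal modulus when $2\le\dim H_1<\infty$ and $\dim H_2=\infty$.

## 5 Approximate generalized f-projection operators

For $\rho>0$ and a continuous convex function $f$ on $H$, let
$$G(z,\xi)=\|z-\xi\|^2+2\rho f(\xi).$$
The generalized $f$-projection $P^{f,\rho}_{K(x)}z$ minimizes $G(z,\cdot)$ over $K(x)$. Denote the minimum by $v(x,z)$. Strong convexity gives
$$G(z,\xi)-v(x,z)\ge\|\xi-P^{f,\rho}_{K(x)}z\|^2,\quad\forall\xi\in K(x).\tag{5.1}$$

For fixed $z$, the projection is a selection of $K$. By Section 4, no choice of $f$, and no other rule for choosing a feasible point, can make (1.2) a consequence of (1.3) in infinite dimension. We now show that feasible approximate minimizers attain the best possible order of continuity. The first part of the proof follows the observation of Attouch and Wets [15] that sets of approximate minimizers are Lipschitz stable. We give $H\times H$ its Hilbert norm.

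**Theorem 5.1** *Let $K:H\to\mathcal C(H)$ and $m>0$. Assume that*

(i) *$K$ satisfies (1.3);*

(ii) *$d(0,K(x))\le m$ for all $x\in H$;*

(iii) *$f$ is convex and $l$-Lipschitz on $H$.*

*Then there is a constant $k$, depending only on $\gamma$, $m$ and $\rho l$, with the following property. For each $\varepsilon\in(0,1]$ there is a mapping $P_\varepsilon:H\times B(0,m)\to H$ such that*
$$P_\varepsilon(x,z)\in K(x),\qquad G(z,P_\varepsilon(x,z))\le v(x,z)+\varepsilon,$$
$$\|P_\varepsilon(x,z)-P_\varepsilon(x',z')\|\le\frac k{\sqrt\varepsilon}\,\psi_\varepsilon\big(\|(x,z)-(x',z')\|\big).$$
*In particular, $\|P_\varepsilon(x,z)-P^{f,\rho}_{K(x)}z\|\le\sqrt\varepsilon$.*

*Proof* Let
$$S(x,z)=\{\xi\in K(x):G(z,\xi)\le v(x,z)+\varepsilon\}.$$
This set belongs to $\mathcal C(H)$, and its diameter is at most $2\sqrt\varepsilon$ by (5.1). By (ii) and (iii), its points satisfy
$$\|z-\xi\|^2-2\rho l\|\xi\|\le4m^2+2\rho lm+1.$$
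So all these sets lie in a ball $B(0,r)$, with $r$ depending only on $m$ and $\rho l$.

Put $t=\|(x,z)-(x',z')\|$. For $\xi\in S(x,z)$, let $\xi'=P_{K(x')}\xi$. Then $\|\xi-\xi'\|\le\gamma t$ and $\|\xi'\|\le r+m$. Hence
$$|G(z',\xi')-G(z,\xi)|\le\Lambda t,$$
with $\Lambda$ depending only on $\gamma$, $m$ and $\rho l$. Applying this to exact minimizers gives $|v(x,z)-v(x',z')|\le\Lambda t$. Therefore
$$\beta:=G(z',\xi')-v(x',z')\le\varepsilon+2\Lambda t.$$

If $\beta\le\varepsilon$, then $\xi'\in S(x',z')$. Otherwise, move $\xi'$ toward $P^{f,\rho}_{K(x')}z'$ by the fraction $1-\varepsilon/\beta$. By convexity, the new point lies in $S(x',z')$. By (5.1), the displacement is at most
$$(1-\varepsilon/\beta)\sqrt\beta\le2\Lambda t/\sqrt\varepsilon.$$
Thus $S$ is Lipschitz with constant $(\gamma+2\Lambda+2)/\sqrt\varepsilon$. Theorem 3.2, applied to $S$, gives $P_\varepsilon$. □

**Remark 5.1** Compared with [1, Theorem 3.1], the quadratic Hausdorff condition is replaced by (1.3), and the sets need not contain the origin. In return, we allow an error $\varepsilon$ and a logarithmic factor. By Remark 4.1, that factor cannot be improved in infinite dimension. Theorem 5.1 does not assert that (1.1) is solvable under (1.3).

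The gain over the exponent $1/2$ matters for evolution problems. Continuous vector fields in infinite-dimensional spaces need not have trajectories [16], and the modulus $\sqrt t$ fails Osgood's condition. In contrast,
$$\int_0^1\frac{dt}{\psi_D(t)}=\infty.\tag{5.2}$$
This yields a Hilbert space counterpart of the finite-dimensional parametrization theorems in [7, Chapter 9] and [17].

**Theorem 5.2** *Let $K:H\to\mathcal C(H)$ satisfy (1.3). There is a mapping $\Pi:H\times H\to H$ such that*

(i) *$\Pi(x,z)\in K(x)$ and $\|\Pi(x,z)-z\|\le2d(z,K(x))$;*

(ii) *on each bounded set, $\Pi$ has modulus of continuity at most $k\psi_1$ for some $k$;*

(iii) *for every $x_0\in H$, $b>0$ and $u\in L^\infty(0,b;H)$, the problem*
$$\dot x(t)=\Pi(x(t),u(t))\ \text{ a.e.},\qquad x(0)=x_0$$
*has a unique absolutely continuous solution on $[0,b]$. As $u$ varies, these solutions are exactly the Lipschitz solutions of $\dot x\in K(x)$, $x(0)=x_0$.*

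*Proof* By Lemma 2.1, the mapping $(x,z)\mapsto T(K(x),z)$ is Lipschitz. Its values have diameter at most $4d(z,K(x))$, which is bounded on bounded sets. Theorem 3.2 gives a selection $\Pi$ satisfying (i) and (ii). By (i) and (1.3), $\Pi$ has at most linear growth.

Put $x_n(t)=x_0$ for $t\le0$, and define successively on intervals of length $1/n$
$$x_n(t)=x_0+\int_0^t\Pi\big(x_n(s-1/n),u(s)\big)\,ds.$$
By Gronwall's inequality, these functions are uniformly bounded and uniformly Lipschitz. Let
$$\delta(t)=\limsup_{n,n'\to\infty}\ \sup_{s\le t}\|x_n(s)-x_{n'}(s)\|.$$
Property (ii) and Fatou's lemma give $\delta(t)\le k\int_0^t\psi_1(\delta(s))\,ds$. By (5.2) and Osgood's lemma, $\delta=0$. Thus $x_n$ converges uniformly to a Lipschitz solution. The same inequality for the distance between two solutions proves uniqueness.

Every such solution satisfies $\dot x\in K(x)$. Conversely, a Lipschitz solution of this inclusion corresponds to the control $u=\dot x$, because $\Pi(x,z)=z$ whenever $z\in K(x)$. □
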